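\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{game}{Game}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dep}{\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}

\title{\bf Comparing Sequential Forecasters\\ Under All Proper Scoring Rules at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two proper scoring rules can rank the same pair of forecasters in opposite ways. How much wider must a confidence sequence (CS) for their average score difference be if the score may be chosen after seeing the data? The empirical Bernstein CS of Choe and Ramdas covers one bounded score that is fixed in advance. We construct a nonasymptotic CS that covers all proper scores for binary outcomes simultaneously, still with no assumption on how forecasts and outcomes arise. Its width is governed by the \emph{logarithmic energy} $\En$ of the score's mixing measure. For every score of finite energy, the radius is at most $\sqrt{2\hat V_t\log\log t}/t+o(\sqrt{\log\log t/t})$, where $\hat V_t$ is that score's own variance process. This is the first-order optimal radius for a single prespecified score. Over scores of unit mass and energy at most $\En$, the minimax width has order $\sqrt{\En\log\log t/t}$, and the iterated logarithm is necessary even at a fixed sample size. No less singular energy suffices. The construction also applies to mean, quantile and distributional forecasts, and to the unbounded logarithmic score.
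\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A comparison of two forecasters starts with a scoring rule, and the choice can decide the result. For example, suppose that it rains with probability $0.1$ each day, that one forecaster always reports $0.01$, and that the other always reports $0.2$. The first has the better expected Brier score, and the second has the better expected logarithmic score. Users of a published comparison have their own decision problems, and hence their own scores. An analyst may also try many scores before reporting one. Can a single guarantee cover all of these choices, and at what cost?

Our starting point is the main theorem of Choe and Ramdas \cite[Theorem 2]{CR}. For one bounded score, it gives a \emph{confidence sequence (CS)} $\hat\Delta_t\pm u(\hat V_t)/t$ for the average expected score difference $\Delta_t$, with no assumption on the dynamics of the data. Here $\hat V_t$ is an empirical variance process and $u$ is a uniform boundary. By the law of the iterated logarithm (LIL), no boundary improves on $\sqrt{2v\log\log v}$ by a constant factor as $v\to\infty$.

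In this work we strengthen that theorem so that it holds for all scores at once. A proper score is a mixture of elementary scores, with a mixing measure $\nu$ on $(0,1)$. Let $\ell_t=\log(1/\alpha)+\log\log(t+16)$. Theorem~\ref{thm:main} shows that, with probability at least $1-\alpha$, for \emph{all} $t$ and \emph{all} probability measures $\nu$,
\begin{equation}\label{eq:intro}
t\,|\hat\Delta_t(\nu)-\Delta_t(\nu)|\le\sqrt{2\hat V_t(\nu)\ell_t}+C\sqrt{t\sum_I\min\{\ell_t\nu(I)^2,1\}}+C\ell_t ,
\end{equation}
where $I$ ranges over dyadic intervals and $C$ is an absolute constant. The first term is the optimal one for a single score. The second is $o(\sqrt{t\ell_t})$ whenever $\sum_I\nu(I)^2<\infty$, which is the case exactly when $\nu$ has finite logarithmic energy. On this infinite-dimensional class, simultaneous coverage therefore costs nothing to first order.

We also show that the energy is the right measure of difficulty (Theorem~\ref{thm:lower}). The bound \eqref{eq:intro} has the minimax order in the energy and in $t$. If the energy condition is weakened, then every valid procedure is wider than the LIL rate by an unbounded factor.

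Sections~\ref{sec:related} and~\ref{sec:prelim} cover related work and preliminaries. Section~\ref{sec:main} constructs the CS, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:ext} treats unbounded and discontinuous scores. The proofs are in Appendices~\ref{app:main}--\ref{app:ext}.

\section{Related Work}\label{sec:related}

\paragraph{Evaluation and Comparison of Forecasts.}
Mixture representations of scores are due to Schervish \cite{Sch} and Ehm et al.\ \cite{EGJK}. Ehm and Kr\"uger \cite{EK} test dominance under all consistent scores at a fixed sample size, and Pohle et al.\ \cite{PZL} give simultaneous bands for vectors of skill scores. Henzi and Ziegel \cite{HZ} give anytime-valid tests of dominance under all scores. Their null requires dominance in every round, and they do not estimate $\Delta_t$. Arnold et al.\ \cite{ACST} study anytime-valid tests of stochastic dominance.

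\paragraph{Time-Uniform Confidence Sequences.}
The CS of \cite{CR} builds on Howard et al.\ \cite{HRMS}. Later refinements allow heavy right tails \cite{Min}, give closed forms \cite{ChR}, or replace the fixed range by a predictable one \cite{Coe}. Each concerns one sequence of score differences. The closest work on uniformity over a class is that of Mineiro and Howard \cite{MH}, who give always-valid bands for a running average of conditional distribution functions; see also \cite{HZR}. Their width guarantee has order $\sqrt{\log t/t}$ and requires the data to be smooth.

\paragraph{Uniform Martingale Concentration.}
Thresholds do not obey a uniform law of large numbers when the data are chosen adaptively \cite{Lit,RST,Alon}, so some scores must receive wide intervals. Three general tools apply to smaller classes. Hilbert-space inequalities \cite{Pin} cover mixing distribution functions in the Sobolev space $H^s$ for $s>1/2$. PAC-Bayes inequalities \cite{CWR} cover measures of finite relative entropy with respect to, say, a uniform prior. They charge the average variance of the elementary scores, which can be much larger than $\hat V_t(\nu)$. Both conditions imply finite energy, which corresponds to the endpoint $s=1/2$. Finally, sequential chaining \cite{RST,BDR} applies to any class. Scores of energy at most $E$ have metric entropy $O(E\varepsilon^{-2})$, for which the entropy integral gives $\sqrt{E/t}\,\log t$. We determine the exact order, $\sqrt{E\log\log t/t}$. Table~\ref{tab} summarizes the comparison.

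\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
Method & Class with a width guarantee & Condition on data & Order of radius\\ \hline
\cite{CR,HRMS,ChR} & one fixed score & none & $\sqrt{\log\log t/t}$\\
\cite{MH} & thresholds & smoothness & $\sqrt{\log t/t}$\\
Entropy integral \cite{RST} & energy $\le E$, fixed $t$ & none & $\sqrt{E/t}\,\log t$\\
This paper & energy $\le E$, all $E$ and $t$ & none & $\sqrt{E\log\log t/t}$\\ \hline
\end{tabular}
\caption{Nonasymptotic inference for running averages of conditional means.}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Test Supermartingales and Ville's Inequality}

Write $\E_{i-1}$ for the conditional expectation given $\mathcal G_{i-1}$ in a filtration $(\mathcal G_i)$. A test supermartingale is a nonnegative supermartingale that starts at one. By Ville's inequality, the probability that it ever reaches $e^x$ is at most $e^{-x}$. We use the following result from \cite[Proposition 1]{CR}; see also \cite[Theorem 4]{HRMS}. If $(X_i)$ is bounded and adapted, $(\hat X_i)$ is predictable, and $X_i-\hat X_i\ge-2$, then for each $\lambda\in[0,1/2)$,
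\begin{equation}\label{eq:nsm}
\exp\Big\{\lambda\sum_{i\le t}(X_i-\E_{i-1}X_i)-\psi(\lambda)\sum_{i\le t}(X_i-\hat X_i)^2\Big\},
\qquad \psi(\lambda)=\frac{-\log(1-2\lambda)-2\lambda}{4},
\end{equation}
is a test supermartingale.

\subsection{Scoring Rules as Mixtures}

Higher scores are better. We consider a family of \emph{elementary scores} $S_\theta$, $\theta\in(0,1)$, and their mixtures $S_\nu=\int S_\theta\,\nu(d\theta)$. We require the elementary score differences to have bounded variation in $\theta$. Precisely, for all forecasts $p,q$ and outcomes $y$, there is a signed measure $\mu=\mu_{p,q,y}$ on $(0,1]$, measurable in $(p,q,y)$, such that $S_\theta(p,y)-S_\theta(q,y)=\mu((\theta,1])$ and
\begin{equation}\label{eq:bv}
\sup_{0<\theta<1}|\mu((\theta,1])|\le1,\qquad |\mu|((0,1])\le2 .
\end{equation}
This is a property of the family of scores and does not restrict the data. We write $\mu(h)=\int h\,d\mu$.

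Our working example is that of probability forecasts $p\in[0,1]$ for $y\in\{0,1\}$, with $S_\theta(p,y)=\one\{p>\theta\}(y-\theta)$. Here \eqref{eq:bv} holds with
\begin{equation}\label{eq:binary}
\mu_{p,q,y}(h)=(y-p)h(p)-(y-q)h(q)+\int_q^p h(x)\,dx,\qquad h(0):=0 .
\end{equation}
Every regular proper score that is left-continuous in $p$, and continuous at $p=0$, has the same score differences as some $S_\nu$ (\cite{Sch}; \cite[Theorem 3]{GR}). The Brier score has $\nu(d\theta)=2\,d\theta$. The zero-one score has a point mass at $1/2$. The logarithmic score has the infinite measure $d\theta/(\theta(1-\theta))$. We take $\nu$ to be finite until Section~\ref{sec:ext}, where both finiteness and the continuity convention are dropped.

Condition \eqref{eq:bv} also holds in the following cases. Real thresholds are mapped to $(0,1)$ by a fixed increasing bijection.
\begin{itemize}\itemsep0pt
\item Mean forecasts of $y\in[0,1]$, with the same $S_\theta$. The mixtures are the Bregman scores \cite{EGJK}.
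\item $\tau$-quantile forecasts, with $S_\theta(p,y)=\one\{p>\theta\}(\tau-\one\{y\le\theta\})$ \cite{EGJK}.
\item Distributional forecasts, with $S_\theta(F,y)=-\frac12(F(\theta)-\one\{y\le\theta\})^2$. The mixtures are the threshold-weighted continuous ranked probability scores \cite{GRa}.
\item Any single score $S$ with differences in $[-1,1]$, with $S_\theta=S$ and $\mu$ concentrated at $1$. Up to scaling, this is the setting of \cite[Theorem 2]{CR}.
\end{itemize}

\subsection{Logarithmic Energy}

A \emph{dyadic interval} of depth $\dep(I)=k\ge0$ is a set $I=(j2^{-k},(j+1)2^{-k}]\subseteq(0,1]$ with $j$ an integer. Its left and right halves are $I^-$ and $I^+$. The \emph{energy} of $\nu$ is
\[
\En(\nu)=\sum_{I\text{ dyadic}}\nu(I)^2 .
\]
Two points in one interval of depth $k$ are less than $2^{-k}$ apart. Conversely, two points less than $2^{-k}$ apart lie in equal or adjacent intervals of depth $k$. Summing over $k$ relates $\En$ to the classical logarithmic energy:
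\[
\En(\nu)\le\iint\Big\lceil\log_2\frac1{|\theta-\theta'|}\Big\rceil\,\nu(d\theta)\,\nu(d\theta')\le3\En(\nu).
\]
For a probability measure, $1\le\En(\nu)\le\sum_k\max_{\dep(I)=k}\nu(I)$. Thus the energy is finite whenever the distribution function of $\nu$ is Dini continuous. This includes the Brier and spherical scores, all beta mixing densities, and singular measures such as the Cantor measure. A measure of finite energy has no atoms.

\section{Anytime-Valid Inference for All Average Score Differentials}\label{sec:main}

\subsection{A Game-Theoretic Formulation}

We add one move to the game of \cite{CR}.

\begin{game}
In each round $t=1,2,\dots$:
\begin{enumerate}\itemsep0pt
\item The forecasters announce $p_t$ and $q_t$.
\item Reality privately selects a distribution $r_t$.
\item An outcome $y_t\sim r_t$ is drawn and made public.
\item A user names any measure $\nu$ and receives an interval for the score difference under $S_\nu$.
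\end{enumerate}
\end{game}
No restriction is placed on how any player uses the past. In particular, the user may search for the score under which the interval is most misleading.

\subsection{The Measure-Theoretic Setup}

Let $p_i,q_i,r_i$ be $\mathcal G_{i-1}$-measurable, and let $y_i$ be $\mathcal G_i$-measurable with conditional law $r_i$. We always compute $\E_{i-1}$ by integrating against $r_i$. For binary outcomes we identify $r_i$ with its mean. Put $\mu_i=\mu_{p_i,q_i,y_i}$ and $g_\nu(x)=\nu((0,x))$. By Fubini's theorem, $S_\nu(p_i,y_i)-S_\nu(q_i,y_i)=\mu_i(g_\nu)$. The target and its estimate are
\[
\Delta_t(\nu)=\frac1t\sum_{i\le t}\E_{i-1}\mu_i(g_\nu),\qquad \hat\Delta_t(\nu)=\frac1t\sum_{i\le t}\mu_i(g_\nu).
\]
Let $(\gamma_i)$ be any observable, predictable sequence of signed measures satisfying \eqref{eq:bv}. The average of $\mu_1,\dots,\mu_{i-1}$ gives the default centering of \cite{CR} for every score. For bounded Borel functions $h$ and Borel sets $A$, define
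\begin{gather*}
M_t(h)=\sum_{i\le t}\big(\mu_i(h)-\E_{i-1}\mu_i(h)\big),\qquad
\hat V_t(h)=\sum_{i\le t}\big(\mu_i(h)-\gamma_i(h)\big)^2,\\
N_t(A)=\sum_{i\le t}|\mu_i|(A),\qquad Q_t(A)=\sum_{i\le t}\mu_i(A)^2\le 2N_t(A)\le4t .
\end{gather*}
All of these except $M_t$ are observable. We have $t(\hat\Delta_t(\nu)-\Delta_t(\nu))=M_t(g_\nu)$, and $\hat V_t(\nu):=\hat V_t(g_\nu)$ is the variance process of \cite[Theorem 2]{CR} for the score $S_\nu$.

\subsection{Time-Uniform and Score-Uniform Confidence Sequences}

\subsubsection{A Time-Uniform Boundary}

Fix $\alpha\in(0,1)$, and recall that $\ell_t=\log(1/\alpha)+\log\log(t+16)>1$. We use a stitched boundary in the style of \cite{HRMS}. For $v,z\ge0$, let
\[
u(v,z)=\inf_{k\ge0,\ m\ge1}\Big\{(2+e^{k/m})\Big(z+\log\frac{2}{\alpha w_{k,m}}\Big)+\frac v2e^{-k/m}\Big\},
\qquad w_{k,m}=\frac{(k+2)^{-1-1/m}}{m^2(m+1)},
\]
where $k$ and $m$ are integers. This function is nondecreasing in both arguments.

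\begin{lemma}\label{lem:u}
(a) Let $(X_i)$ be bounded and adapted, and let $(\hat X_i)$ be predictable with $|X_i-\hat X_i|\le2$. With probability at least $1-\alpha e^{-z}$, for all $t$,
\[
\Big|\sum_{i\le t}(X_i-\E_{i-1}X_i)\Big|\le u\Big(\sum_{i\le t}(X_i-\hat X_i)^2,\,z\Big).
\]
(b) If $v\le4t$, then $u(v,z)\le\sqrt{2v\ell_t}+C\sqrt{v(z+\log(2\ell_t))}+C(\ell_t+z)$.
\end{lemma}

\subsubsection{Warmup: Simultaneous Bounds for Basic Functions}

A \emph{dyadic partition} is a finite partition of $(0,1]$ into dyadic intervals. If $h$ is constant on the cells of such a partition, let $\kappa(h)$ be the least possible number of cells. We single out four types of \emph{basic functions} $h$, each with an observable radius $\pi_t(h)$:
\begin{enumerate}\itemsep2pt
\item[(i)] $h=|B|^{-1}\sum_{b\in B}\one_{(b,1]}$ for a nonempty finite set $B\subset(0,1)$ of dyadic rationals, with $\pi_t(h)=u(\hat V_t(h),3\kappa(h))$.
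\item[(ii)] $h=\one_A$ for a finite union $A$ of dyadic intervals, with $\pi_t(h)=u(Q_t(A),3\kappa(h))$.
\item[(iii)] $h=\one_I$ for a dyadic interval $I$, with $\pi_t(h)=5+u\big(2N_t(I),\,2\log(16t(\dep(I)+1))\big)$.
\item[(iv)] Any Borel $h$ with $|h|\le\one_I$ for a dyadic interval $I$, with $\pi_t(h)=2N_t(I)+u(2N_t(I),3\dep(I)+3)$.
\end{enumerate}
A function that qualifies in several ways receives the smallest of its radii.

\begin{proposition}\label{prop:basic}
There is an event $\Omega_\alpha$ of probability at least $1-\alpha$ on which $|M_t(h)|\le\pi_t(h)$ for all $t\ge1$ and all basic functions $h$.
\end{proposition}

Types (i) and (ii) use a union bound over trees, as in context-tree coding \cite{WST}. Type (iii) pays only the logarithm of the depth, because few intervals of a given depth can have been active by time $t$.

\subsubsection{Main Result: Simultaneous Empirical Bernstein Confidence Sequences}

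Since $M_t$ is linear, any decomposition of $h$ into basic functions bounds $|M_t(h)|$. The best such bound is an atomic seminorm in the sense of \cite{CRPW}:
\[
W_t(h)=\inf\Big\{\sum_{j=1}^n|a_j|\,\pi_t(h_j):\ n\ge1,\ h=\sum_{j=1}^na_jh_j,\ h_j\text{ basic}\Big\}.
\]
It is observable, and by (iv) it is finite for every bounded Borel $h$. Write $W_t(\nu)=W_t(g_\nu)$. By homogeneity, it suffices to bound $W_t(\nu)$ for probability measures. For these we set
\[
K_t(\nu)=\sum_{I\text{ dyadic}}\min\{\ell_t\,\nu(I)^2,\,1\},\qquad\text{so that}\qquad \En(\nu)\le K_t(\nu)\le\ell_t\,\En(\nu).
\]

\begin{theorem}[Empirical Bernstein confidence sequences for all scores]\label{thm:main}
Suppose that the elementary scores satisfy \eqref{eq:bv}.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$,
\[
|\hat\Delta_t(\nu)-\Delta_t(\nu)|\le\frac{W_t(\nu)}t\qquad\text{for all $t\ge1$ and all finite measures $\nu$ on $(0,1)$.}
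\]
\item[(b)] For every data sequence, every $t\ge1$ and every probability measure $\nu$,
\[
W_t(\nu)\le\sqrt{2\hat V_t(\nu)\,\ell_t}+C\sqrt{t\,K_t(\nu)}+C\ell_t .
\]
In particular, $W_t(\nu)\le C\sqrt{\En(\nu)\,t\,\ell_t}+C\ell_t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. No bound on the energy has to be declared in advance. If $\En(\nu)<\infty$, then $K_t(\nu)/\ell_t=\sum_I\min\{\nu(I)^2,1/\ell_t\}\to0$ by dominated convergence. This gives the following consequence.

\begin{corollary}[No first-order cost]\label{cor:free}
For every data sequence and every $\nu$ of finite energy,
\[
W_t(\nu)\le\sqrt{2\hat V_t(\nu)\ell_t}+o(\sqrt{t\ell_t})\qquad(t\to\infty).
\]
If also $\liminf_t\hat V_t(\nu)/t>0$, then $\limsup_tW_t(\nu)\big/\sqrt{2\hat V_t(\nu)\log\log\hat V_t(\nu)}\le1$.
\end{corollary}

By the LIL, the constant $1$ cannot be lowered even for one fixed score with IID differences. The default mixture boundary of \cite{CR} grows like $\sqrt{v\log v}$. So when $\hat V_t(\nu)$ grows linearly, our CS for all scores is eventually narrower than their default CS for the single score $S_\nu$.

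The proof of (b) is a chaining argument \cite{Dud} along the partitions obtained by halving intervals until their mass is at most $2^{-j}$, as in Birman and Solomjak \cite{BS}. About $\log t$ levels $j$ matter, and summing over them directly would cost a factor $\sqrt{\log t}$. The new step is to split each link of the chain into two parts. The first parts have nearly disjoint supports: each point lies in only $O(\ell_t)$ of them. The second parts are combinations of single intervals with small total weight, and their contributions are summable.

\subsection{Sequential Tests}

For each $\nu$, let $\mathcal H_0^{\mathsf w}(\nu)$ be the weak null of \cite{CR}, namely that $\Delta_t(\nu)\le0$ for all $t$. Theorem~\ref{thm:main}(a) immediately controls the familywise error over this uncountable family.

\begin{corollary}
Reject $\mathcal H_0^{\mathsf w}(\nu)$ as soon as $\hat\Delta_t(\nu)>W_t(\nu)/t$. The probability of ever rejecting any true null is at most $\alpha$.
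\end{corollary}

In particular, any rejection refutes the hypothesis that $q$ is at least as good as $p$ on average under every score, and it names a score that favors $p$.

\section{Lower Bounds}\label{sec:lower}

The lower bounds concern binary outcomes. They apply to any procedure, even one that is valid at only a single sample size $t$. Let $\mathcal N$ be a class of probability measures. A \emph{valid rule} for $\mathcal N$ maps the first $t$ rounds to intervals $(C(\nu))_{\nu\in\mathcal N}$ that, under all strategies of the players, contain all the $\Delta_t(\nu)$ with probability at least $1-\alpha$. We say that $\mathcal N$ \emph{forces length} $\rho_t$ if, for each large $t$, there are deterministic forecasters with the following property. When the outcomes are fair coin flips, every valid rule returns some interval of length at least $\rho_t$ with probability at least $1-2\alpha-o(1)$.

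\begin{theorem}[Sharpness of the energy condition]\label{thm:lower}
Let $\alpha<1/2$.
\begin{enumerate}\itemsep2pt
\item[(a)] Uniformly over $6\le E\le\log t$, the class $\{\nu:\En(\nu)\le E\}$ forces length $c\sqrt{E\log\log t/t}$.
\item[(b)] Let $\varphi_k\in[0,1]$ tend to zero, however slowly. The class $\{\nu:\sum_I\varphi_{\dep(I)}\nu(I)^2\le3\}$ forces length $\omega_t\sqrt{\log\log t/t}$ for some $\omega_t\to\infty$.
\item[(c)] The class $\{\nu:\nu(I)\le5/\dep(I)\text{ whenever }\dep(I)\ge1\}$ forces length $c\log\log t/\sqrt t$.
\item[(d)] The class of all probability measures with a density forces length $c$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $\alpha$, part (a) matches Theorem~\ref{thm:main}(b) up to a constant. Thus uniformity over scores forces a factor $\sqrt{\log\log t}$, as does uniformity over time, but a procedure with both properties pays this factor only once. Part (b) shows that the logarithmic kernel cannot be replaced by a less singular one. Part (c) locates the critical modulus of continuity: the class $\{\nu:\nu(I)\le5\,\dep(I)^{-a}\}$ admits the LIL rate if and only if $a>1$. Part (d) is a form of the known obstruction for thresholds \cite{Lit,RST}.

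\section{Extensions and Discussion}\label{sec:ext}

\paragraph{Unbounded and discontinuous scores.}
Consider binary outcomes and forecasts in $(0,1)$. Take $\gamma_i=\mu_{p_i,q_i,\hat y_i}$ in \eqref{eq:binary}, for an observable predictable $\hat y_i\in[0,1]$. Let $S$ be any score that is finite on $(0,1)\times\{0,1\}$, and put $g_S(x)=S(x,1)-S(x,0)$. By \eqref{eq:binary},
\begin{equation}\label{eq:lin}
t\big(\hat\Delta_t(S)-\Delta_t(S)\big)=\sum_{i\le t}\big(g_S(p_i)-g_S(q_i)\big)(y_i-r_i)=M_t(h)
\end{equation}
for every bounded Borel $h$ with $h(p_i)-h(q_i)=g_S(p_i)-g_S(q_i)$ for all $i\le t$. Call such an $h$ an \emph{interpolant}, and let $W_t(S)$ be the infimum of $W_t(h)$ over interpolants. On $\Omega_\alpha$, the finite intervals $\hat\Delta_t(S)\pm W_t(S)/t$ cover $\Delta_t(S)$ for all $t$ and all such $S$. Coverage needs no condition on the data. Under simple conditions on the observed forecasts, the width is first-order optimal as well. Let $\hat V_t(S)=\sum_{i\le t}(g_S(p_i)-g_S(q_i))^2(y_i-\hat y_i)^2$.

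\begin{proposition}\label{prop:ext}
We have $W_t(S)\le\sqrt{2\hat V_t(S)\ell_t}+o(\sqrt{t\ell_t})$ in each of the following cases.
\begin{enumerate}\itemsep2pt
\item[(a)] $S$ is the logarithmic score, and $t^{-1}\sum_{i\le t}(|\mathrm{logit}\,p_i|^5+|\mathrm{logit}\,q_i|^5)$ stays bounded.
\item[(b)] $S=S_\nu$ for a finite $\nu$, possibly with atoms. There are $a>1$ and $D<\infty$ such that, for all $t,k\ge1$, each dyadic interval of depth $k$ contains at most $D(tk^{-a}+\sqrt t)$ of $p_1,q_1,\dots,p_t,q_t$.
\item[(c)] $S$ is proper, and the forecasts take finitely many values.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ext}. For the logarithmic score, the nonasymptotic method of \cite{CR} gives a one-sided bound on a normalized difference. Part (a) concerns a two-sided CS for $\Delta_t$ itself.

\paragraph{Computation and finite samples.}
The infimum that defines $W_t$ need not be computed. Any decomposition gives a valid radius, and the proof of Theorem~\ref{thm:main}(b) supplies an explicit one. We have not optimized constants, and at moderate $t$ a CS tuned to one score will be narrower. A user with a preferred score can run the CS of \cite{CR} at level $(1-\varepsilon)\alpha$ and ours at level $\varepsilon\alpha$, and intersect the two. This changes $\ell_t$ only by $\log(1/\varepsilon)$.

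\appendix

\section{Main Proofs}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:u}}

(a) The power series of $\psi$ gives $\psi(\lambda)\le\lambda^2/(2(1-2\lambda))$. For $\lambda=1/(2+a)$ with $a>0$, this reads $\psi(\lambda)/\lambda\le1/(2a)$. Apply Ville's inequality to \eqref{eq:nsm} for $\pm(X_i,\hat X_i)$, with $a=e^{k/m}$. The bound indexed by $(k,m)$ in the definition of $u$ then fails with probability at most $\alpha e^{-z}w_{k,m}$. Since $\sum_{k\ge0}(k+2)^{-1-1/m}\le m$, the weights $w_{k,m}$ sum to at most one.

(b) Write $\ell=\ell_t$, and put
\[
m=\lceil\ell\rceil,\qquad x=\ell+z+12\log(2\ell),\qquad a^*=\sqrt{v/(2x)}\le t+16 .
\]
Let $k\ge0$ be the least integer with $e^{k/m}\ge a^*$. Then $e^{k/m}\le1+e^{1/m}a^*$ and $k+2\le3m\log(t+16)$. As $\log\log(t+16)\le m\le2\ell$,
\[
\log\frac2{w_{k,m}}\le\log(4m^3)+2\log(3m)+\log\log(t+16)+1\le\log\log(t+16)+12\log(2\ell).
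\]
Hence $u(v,z)\le3x+\frac12(1+e^{1/m})\sqrt{2vx}\le3x+(1+1/\ell)\sqrt{2vx}$. The claim follows from $\sqrt x\le\sqrt\ell+\sqrt{x-\ell}$. \qed

\subsection{Proof of Proposition~\ref{prop:basic}}

We show that each of the four types fails with probability at most $\alpha/4$. Let $\Lambda_t=\sum_{i\le t}\E_{i-1}|\mu_i|$. The measure $N_t+\Lambda_t$ has total mass at most $4t$, and
\begin{equation}\label{eq:bracket}
|M_t(h)|\le N_t(I)+\Lambda_t(I)\qquad\text{whenever }|h|\le\one_I .
\end{equation}

\emph{Types (i) and (ii).} Dyadic partitions with $n$ cells correspond to full binary trees with $n$ leaves, so there are at most $4^{n-1}$ of them. Each of the two types therefore has at most $8^n/4$ functions with $\kappa(h)=n$. Apply Lemma~\ref{lem:u}(a) to $X_i=\mu_i(h)$ with $z=3\kappa(h)$. Take $\hat X_i=\gamma_i(h)$ for type (i) and $\hat X_i=0$ for type (ii); in both cases $|X_i-\hat X_i|\le2$ by \eqref{eq:bv}. The failure probability of each type is at most $\frac\alpha4\sum_{n\ge1}(8e^{-3})^n<\alpha/4$.

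\emph{Type (iii).} Fix a depth $k$. Say that an interval $I$ of depth $k$ \emph{activates} at the first time $s$ with $N_s(I)+\Lambda_s(I)\ge1$. By \eqref{eq:bracket}, $|M_t(\one_I)|\le5$ up to and including that time. At most $4t$ intervals activate by time $t$.

List the intervals in order of activation, breaking ties from left to right. Let $I_n$ be the $n$th interval and $\tau_n$ its activation time, with $\tau_n=\infty$ if there is none. For every $I$, the event $\{\tau_n<i,\ I_n=I\}$ belongs to $\mathcal G_{i-1}$. So $X_i=\one\{\tau_n<i\}\mu_i(I_n)$ is adapted, and for $t\ge\tau_n$,
\[
\sum_{i\le t}(X_i-\E_{i-1}X_i)=M_t(\one_{I_n})-M_{\tau_n}(\one_{I_n}),\qquad\sum_{i\le t}X_i^2\le2N_t(I_n).
\]
Apply Lemma~\ref{lem:u}(a) with $\hat X_i=0$ and $z=2\log(4n(k+1))$. Since $\tau_n\le t$ implies $n\le4t$, this gives the stated radius. The failure probability, summed over $k$ and $n$, is at most $\alpha(\pi^2/6)^2/16<\alpha/4$.

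\emph{Type (iv).} Lemma~\ref{lem:u}(a) with $X_i=|\mu_i|(I)$ and $\hat X_i=0$ gives $\Lambda_t(I)\le N_t(I)+u(2N_t(I),3\dep(I)+3)$ for all $t$ and $I$. The failure probability is at most $\alpha\sum_{k\ge0}2^ke^{-3k-3}<\alpha/4$. Now use \eqref{eq:bracket}. \qed

\subsection{The Chaining Lemma}

The rest of this appendix is deterministic. Fix $t$ and write $\ell=\ell_t$. We first record three consequences of Lemma~\ref{lem:u}(b). Suppose that $0\le f\le b\one_A$ and that $f$ is constant on the cells of a dyadic partition with $n$ cells. Then $f$ is a nonnegative combination of the indicators of its superlevel sets, with total weight at most $b$. So type (ii) gives
\begin{equation}\label{eq:W2}
W_t(f)\le Cb\big(\sqrt{N_t(A)(\ell+n)}+\ell+n\big).
\end{equation}
For a dyadic interval $I$, types (iii) and (iv) give
\begin{align}
W_t(\one_I)&\le C\big(\sqrt{N_t(I)\,z}+z\big)&&\text{if }z\ge\ell+\log(16t(\dep(I)+1)),\label{eq:W3}\\
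W_t(h)&\le Cb\big(N_t(I)+\ell+\dep(I)\big)&&\text{if }|h|\le b\one_I.\label{eq:W4}
\end{align}
Theorem~\ref{thm:main} needs only the case $H=(0,1]$ of the next lemma. The general case is used for the logarithmic score.

\begin{lemma}\label{lem:chain}
Let $\nu$ be a probability measure of finite energy that is concentrated on a dyadic interval $H$. Put $g=g_\nu$, $K=K_t(\nu)$ and $T=N_t(H)+\ell+\dep(H)$. Then $\sqrt\ell\le12K$. Moreover, there are a finite set $B\subset H\cap(0,1)$ of dyadic rationals and $\beta>0$ with $\beta|B|\le1$ such that $\tilde g=\beta\sum_{b\in B}\one_{(b,1]}$ satisfies
\[
\kappa(\tilde g)\le12K,\qquad0\le g-\tilde g\le2\ell^{-1/2},\qquad W_t(g-\tilde g)\le C\sqrt{TK}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the partitions.} For $j\ge1$, let $\cT_j=\{I:\nu(I)>2^{-j}\}$. This is a finite subtree of the dyadic tree, and it contains $H$. The maximal dyadic intervals outside $\cT_j$ form a partition $\mathcal L_j$ with $n_j=|\cT_j|+1\le2|\cT_j|$ cells. Each cell has mass at most $2^{-j}$, so $n_j\ge2^j$. Let $J\ge1$ be the integer with $\ell\le4^J<4\ell$. Then
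\begin{equation}\label{eq:count}
\sum_{j\ge J}4^{-j}n_j\le2\sum_I\ \sum_{j\ge J:\ 2^{-j}<\nu(I)}4^{-j}\le\frac83\sum_I\min\{\nu(I)^2,4^{-J}\}\le\frac{3K}\ell .
\end{equation}
In particular, $\sqrt\ell\le2^J\le n_J\le12K$.

Let $g_j(x)$ be the $\nu$-mass to the left of the cell of $\mathcal L_j$ that contains $x$. Each cell lies inside $H$ or is disjoint from it. Therefore
\[
g_j=\sum_{I\in\cT_j}\nu(I^-)\one_{I^+},\qquad0\le g-g_j\le2^{-j}\one_H .
\]
Set $\tilde g=2^{-J}\lfloor2^Jg_J\rfloor$. From one cell of $\mathcal L_J$ to the next, $\tilde g$ increases by $0$ or $2^{-J}$. It can increase only at the right endpoint of a cell inside $H$. So $\tilde g$ has the stated form with $\beta=2^{-J}$, and $\kappa(\tilde g)\le n_J$. Outside $H$ we have $g_J\in\{0,1\}$, and hence $0\le g-\tilde g\le2^{1-J}\one_H$.

If $2^J\ge\sqrt{T/K}$, then \eqref{eq:W4} finishes the proof. Otherwise, let $J^*>J$ satisfy $\sqrt{T/K}\le2^{J^*}<2\sqrt{T/K}$. Write
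\[
g-\tilde g=\sum_{j=J}^{J^*}f_j+(g-g_{J^*}),\qquad f_J=g_J-\tilde g,\qquad f_j=g_j-g_{j-1}\quad(j>J).
\]
By \eqref{eq:W4}, $W_t(g-g_{J^*})\le C\sqrt{TK}$. Each $f_j$ is constant on the cells of $\mathcal L_j$, and $0\le f_j\le2^{1-j}\one_H$. Since $H$ and its ancestors each contribute $1$ to $K$, we have $K\ge\dep(H)+1$. Thus $T/K\le2t+\ell+1$, which gives $\log J^*\le C\ell$.

\emph{Step 2: splitting the links.} Note that $J\le10\ell$. For $j\le10\ell$, set $f_j'=f_j$ and $f_j''=0$. For $j>10\ell$, split the sum
\[
f_j=\sum_{I\in\cT_j\setminus\cT_{j-1}}\nu(I^-)\one_{I^+}=f_j'+f_j'' ,
\]
where $f_j'$ collects the terms with $\nu(I^+)\le2^{-3j/2}$. Let $\mathcal B_j$ be the set of the remaining intervals $I$, whose terms make up $f_j''$.

\emph{Step 3: the functions $f_j'$ rarely overlap.} Let $A_j=\{f_j'>0\}\subseteq H$. Suppose that $x\in A_j\cap A_{j'}$ with $10\ell<j<j'$. Then $x\in I^+$ for some $I$ with $\nu(I)>2^{-j}$ and $\nu(I^+)\le2^{-3j/2}$. Also, $x\in I'$ for some $I'$ with $2^{-j'}<\nu(I')\le2^{1-j'}\le2^{-j}$. The intervals $I$ and $I'$ are nested and $I'$ has smaller mass, so $I'\subseteq I^+$. It follows that $j'>3j/2$.

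Thus each point lies in at most $10\ell+1+\log_{3/2}J^*\le C\ell$ of the sets $A_J,\dots,A_{J^*}$, and so $\sum_jN_t(A_j)\le C\ell T$. Using \eqref{eq:W2} and $\ell\le T$, and then Cauchy--Schwarz and \eqref{eq:count},
\begin{align*}
\sum_{j=J}^{J^*}W_t(f_j')&\le C\sum_{j=J}^{J^*}2^{-j}\Big(\sqrt{N_t(A_j)\,n_j}+\sqrt{T\ell}+n_j\Big)\\
&\le C\Big(\sqrt{\ell T}\sqrt{K/\ell}+2^{-J}\sqrt{T\ell}+2^{J^*}K/\ell\Big)\le C\sqrt{TK}.
\end{align*}

\emph{Step 4: the functions $f_j''$ have small total weight.} Let $j>10\ell$, and fix a point $\theta$. The intervals $I\in\mathcal B_j$ with $\theta\in I^-$ are nested, and their right halves are disjoint. Each right half has mass above $2^{-3j/2}$. All of them lie in the largest such $I$, which has mass at most $2^{1-j}$. So there are at most $2^{1+j/2}$ such intervals. Integrating over $\theta$ with respect to $\nu$ gives the first of the bounds
\[
\sum_{I\in\mathcal B_j}\nu(I^-)\le2^{1+j/2},\qquad\sum_{I\in\mathcal B_j}\nu(I^-)N_t(I^+)=\int f_j''\,dN_t\le2^{1-j}T .
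\]
For $I\in\cT_j$ we have $\dep(I^+)+1\le n_j\le3K4^j$, by \eqref{eq:count}. Hence \eqref{eq:W3} applies to $I^+$ with $z_j=\ell+\log(16tn_j)$. Since $j>10\ell$, we have $\log(t+16)\le e^\ell\le2^{j/4}$, and therefore $z_j\le C2^{j/4}\sqrt K$. By \eqref{eq:W3} and Cauchy--Schwarz,
\[
W_t(f_j'')\le C\Big(\sqrt{2^{1+j/2}\,2^{1-j}\,Tz_j}+2^{1+j/2}z_j\Big)\le C\Big(2^{-j/8}\sqrt{TK}+2^{3j/4}\sqrt K\Big).
\]
Because $2^{J^*}\le2\sqrt T$, the sum over $j\le J^*$ is at most $C\sqrt{TK}$. Subadditivity of $W_t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

On $\Omega_\alpha$, linearity gives $|M_t(h)|\le W_t(h)$ for all $t$ and all bounded Borel $h$. This proves (a).

For (b), write $g=g_\nu$ and $K=K_t(\nu)$. If $K>t$, then \eqref{eq:W4} gives $W_t(g)\le C(t+\ell)$, which suffices. Otherwise $\nu$ has finite energy, and Lemma~\ref{lem:chain} applies with $H=(0,1]$ and $T\le2t+\ell$. Since $\sqrt{\ell K}\le\ell+K$ and $K\le\sqrt{tK}$, it gives
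\[
W_t(g-\tilde g)\le C\sqrt{tK}+C\ell .
\]
The function $\tilde g$ is a basic function $h$ of type (i) multiplied by a number in $[0,1]$. We have $\hat V_t(h)\le4t$, $\kappa(h)\le12K$ and $\log(2\ell)\le C\sqrt\ell\le CK$. So Lemma~\ref{lem:u}(b) gives
\[
W_t(\tilde g)\le\sqrt{2\hat V_t(\tilde g)\ell}+C\sqrt{tK}+C\ell .
\]
Finally, $\hat V_t(\cdot)^{1/2}$ is a seminorm bounded by $4\sqrt t\,\|\cdot\|_\infty$. Hence $\hat V_t(\tilde g)^{1/2}\le\hat V_t(g)^{1/2}+8\sqrt{t/\ell}$. Adding the two displays and using $K\ge1$ proves the first bound in (b). The second follows from $\hat V_t(\nu)\le4t$, $K\le\ell\,\En(\nu)$ and $\En(\nu)\ge1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Reduction to a deviation bound.}
Let $q_i=0$, and let $p_i$ be a deterministic function of $y_1,\dots,y_{i-1}$. Put $\epsilon_i=2y_i-1$ and $Y(\nu)=\sum_{i\le t}\epsilon_ig_\nu(p_i)$. If Reality plays $r_i=1/2$, then $\Delta_t(\nu)=\hat\Delta_t(\nu)-Y(\nu)/(2t)$ by \eqref{eq:binary}. If Reality plays a fixed sequence $r\in\{0,1\}^t$, then $y=r$ and $\Delta_t(\nu)=\hat\Delta_t(\nu)$. Averaging over a uniformly random $r$ produces the same law of the data as in the first case. So under fair coin flips, with probability at least $1-2\alpha$, each interval $C(\nu)$ of a valid rule contains both values. Its length is then at least $|Y(\nu)|/(2t)$. It remains to construct a forecaster, and a data-dependent $\nu$ in the given class, for which $Y(\nu)$ is large.

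\paragraph{The construction.}
The forecaster runs a binary search, as in the classical argument for thresholds \cite{Lit}. We nest further searches inside each of its steps, so that each round and each piece of mass is used at $L$ different scales.

Fix integers $k\ge0$, $n\ge2$ and $L\ge1$. Put
\[
m_1=2^k,\qquad n_s=n^{2^{s-1}},\qquad m_{s+1}=m_sn_s,\qquad\eta=n/2^k .
\]
Then $n_s/m_s=\eta$ for all $s$. Assume that $m_{L+1}=2^kn^{2^L-1}\le t$. Let $t'\ge t/2$ be the largest multiple of $m_{L+1}$ that is at most $t$. After round $t'$, set $p_i=0$.

Consider an ordered forest with $m_1$ roots in generation $1$, in which each node of generation $s\le L$ has $n_s$ children. Visit it in depth-first order, and give each leaf $t'/m_{L+1}$ consecutive rounds. A node $v$ of generation $s$ then owns a deterministic block of $t'/m_s$ rounds. Let $Z_v$ be the sum of the $\epsilon_i$ over this block.

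Each node receives a dyadic interval when it is first visited. The roots receive the intervals of depth $k$, from left to right. Suppose that a node of generation $s\le L$ has interval $U_1$. For $a=1,\dots,n_s$, its $a$th child $v$ receives the second quarter of $U_a$. Once the block of $v$ has been played, $U_{a+1}$ is the first quarter of $U_a$ if $Z_v>0$, and the third quarter otherwise. We call $U_1,\dots,U_{n_s}$ the \emph{windows} of the node.

During the block of a leaf, $p_i$ is the midpoint of the leaf's interval. This depends only on past outcomes. Finally, $\nu$ spreads mass $1/m_{L+1}$ uniformly over the interval of each leaf.

\paragraph{The energy.}
Every dyadic interval of positive mass is of one of three kinds.
\begin{enumerate}\itemsep0pt
\item It has depth $d<k$ and mass $2^{-d}$. These intervals contribute at most $2$ to the energy.
\item It is a window, or half of a window, of a node of generation $s\le L$. For each $s$ there are at most $3m_sn_s$ such intervals, each of mass at most $1/m_s$. They contribute at most $3\eta$ per generation.
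\item It lies in the interval of a leaf. These intervals contribute $2/m_{L+1}\le1$.
\end{enumerate}
Therefore
\begin{equation}\label{eq:energy}
\En(\nu)\le3+3\eta L .
\end{equation}

\paragraph{The deviation.}
For a non-root node $v$, let $\rho_v$ be the total mass of its later siblings. If $v$ is the $a$th child of a node of generation $s$, then $\rho_v=(n_s-a)/m_{s+1}$, which is deterministic. These siblings lie to the left of $v$ if $Z_v>0$, and to the right otherwise. Later roots always lie to the right. Hence, for $i\le t'$,
\[
g_\nu(p_i)=b_i+\sum_{v\ni i}\rho_v\one\{Z_v>0\}.
\]
Here the sum runs over the non-root nodes whose block contains $i$. The term $b_i\in[0,1]$ is the mass to the left of $p_i$ from the current leaf and earlier leaves, and it is predictable. Thus
\[
Y(\nu)=\sum_{i\le t'}b_i\epsilon_i+\sum_v\rho_v\max\{Z_v,0\}.
\]
The first sum has mean zero and variance at most $t$. Flipping $\epsilon_i$ changes the second sum by at most $2\sum_{v\ni i}\rho_v\le2$. By the Efron--Stein inequality, its variance is also at most $t$. So $\mathrm{Var}\,Y(\nu)\le4t$.

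If $Z$ is a sum of $N$ fair signs, H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\sqrt{N/3}$. By symmetry, $\E\max\{Z,0\}\ge\sqrt{N/12}$. The weights $\rho_v$ in generation $s+1$ sum to $(n_s-1)/2\ge n_s/4$. Therefore
\[
\E Y(\nu)\ge\sum_{s=1}^L\frac{n_s}4\sqrt{\frac{t'}{12m_sn_s}}\ge\frac{L\sqrt{\eta t}}{20}.
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:dev}
\frac{Y(\nu)}{2t}\ge\frac L{80}\sqrt{\frac\eta t}\qquad\text{with probability at least }1-\frac{6400}{L^2\eta}.
\end{equation}

\paragraph{Choice of parameters.}
For (a)--(c), take $L=\lfloor\frac12\log_2\log_2t\rfloor$ and $k=\lfloor\frac14\sqrt{\log_2t}\rfloor$. If $2\le n\le4^k$, then $m_{L+1}\le2^k4^{k2^L}\le2^k\sqrt t\le t$, as required.

(a) Take $n=\lfloor2^k(E-3)/(3L)\rfloor$. For large $t$, uniformly in $6\le E\le\log t$, we have $2\le n\le4^k$ and $E/(12L)\le\eta\le(E-3)/(3L)$. By \eqref{eq:energy}, $\En(\nu)\le E$. Since $L^2\eta\ge EL/12\to\infty$, the claim follows from \eqref{eq:dev}.

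(b) Use the construction in (a) with $E=\min\{\log t,\ 1/\sup_{d\ge k}\varphi_d\}$, which tends to infinity. Depths below $k$ contribute at most $2$ to $\sum_I\varphi_{\dep(I)}\nu(I)^2$. The other depths contribute at most $E\sup_{d\ge k}\varphi_d\le1$. So the claim holds with $\omega_t=c\sqrt E$.

(c) Take $n=2^k$, so that $\eta=1$ and $n_s=m_s$. Then \eqref{eq:dev} gives the stated length, and it remains to check that $\nu$ is in the class. Intervals of the first kind have mass $2^{-d}\le5/d$. The windows and children of a node of generation $s$ have depth at most $k+2(n_1+\dots+n_s)\le5m_s$, which covers the second kind. A leaf has depth $d_0$ with $1\le d_0\le5m_{L+1}$. Its subintervals of depth $d$ therefore have mass at most $5\cdot2^{d_0-d}/d_0\le5/d$.

(d) Take $k=0$, $L=1$ and $n=t$, so that $m_2=\eta=t$, and apply \eqref{eq:dev}. \qed

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

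Write $\ell=\ell_t$ and fix an integer $k_0\ge2$. The constants in $O(\cdot)$ may depend on $\alpha$ and on the constants in the hypotheses, but not on $t$, $k$ or $k_0$.

(a) Let $k_t$ be the least $k$ such that all forecasts up to time $t$ lie in $(2^{-k},1-2^{-k})$. The hypothesis gives $k_t=O(t^{1/5})$. Let $\nu^0$ be the restriction of $d\theta/(\theta(1-\theta))$ to $(2^{-k_0},1-2^{-k_0}]$. Let $\nu_k^-$ and $\nu_k^+$ be its restrictions to $(2^{-k-1},2^{-k}]$ and $(1-2^{-k},1-2^{-k-1}]$. The distribution function of $\nu^0+\sum_{k_0\le k<k_t}(\nu_k^-+\nu_k^+)$ is an interpolant.

Each $\nu_k^\pm$ has mass in $[\log2,2\log2]$ and energy at most $Ck$. Normalize it, and apply Lemma~\ref{lem:chain} with $H=(0,2^{-k}]$ for $\nu_k^-$ and $H=(1-2^{-k},1]$ for $\nu_k^+$. By \eqref{eq:binary}, $|\mu_i|(H)>0$ only if $p_i$ or $q_i$ lies in $H$. So Markov's inequality gives $N_t(H)=O(tk^{-5})$. Thus $T=O(tk^{-5}+\ell+k)$ and $K\le Ck\ell$.

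Each $\mu_i$ has total mass zero, so $Q_t((b,1])\le2N_t(H)$ for all $b\in H$. Bound $W_t(\tilde g)$ by using type (ii) for each $\one_{(b,1]}$ with $b\in B$, and note that $\kappa(\one_{(b,1]})\le12K$. Together with Lemma~\ref{lem:chain}, this gives
\[
W_t(\nu_k^\pm)\le C\big(\sqrt{T(\ell+K)}+\ell+K\big)=O\big(k^{-2}\sqrt{t\ell}+k\ell\big).
\]
Hence $W_t(S)\le W_t(\nu^0)+O(\sqrt{t\ell}/k_0+t^{2/5}\ell)$. Apply Corollary~\ref{cor:free} to $\nu^0$, use $\hat V_t(\nu^0)\le\hat V_t(S)$, and let first $t$ and then $k_0$ tend to infinity.

(b) We may assume that $\nu$ is a probability measure; write $g=g_\nu$. By \eqref{eq:binary} and the hypothesis, $N_t(I)=O(tk^{-a}+\sqrt t)$ for every $I$ of depth $k$. Let $\theta_k=2^{-k}\lceil2^k\theta\rceil$ and $g^{(k)}=\int\one_{(\theta_k,1]}\,\nu(d\theta)$.

The function $g^{(2k)}-g^{(k)}$ is a finite convex combination of the indicators $\one_{(\theta_{2k},\theta_k]}$. Each of these has $\kappa\le2k+1$ and is supported in one interval of depth $k$. Also, $g-g^{(k)}=\sum_{\dep(I)=k}\nu(I)h_I$ with $0\le h_I\le\one_I$. For $t\ge k_0^2$, double $k$ from $k_0$ until it reaches a value $k^*\in[\sqrt t,2\sqrt t)$. Apply \eqref{eq:W2} to the indicators in each increment, and \eqref{eq:W4} to each $h_I$ at depth $k^*$. Summing gives
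\[
W_t(g-g^{(k_0)})=O\big(k_0^{(1-a)/2}\sqrt{t\ell}+\sqrt t\big).
\]
Let $\bar\nu$ spread the mass $\nu(I)$ uniformly over each $I$ of depth $k_0$, and let $\bar g=g_{\bar\nu}$. The last display also holds for $\bar g$, and $\bar g^{(k_0)}=g^{(k_0)}$. So $W_t(g-\bar g)$ obeys the same bound. Moreover, $|g-\bar g|\le\nu(I)$ on each such $I$, which gives $\hat V_t(g-\bar g)=O(tk_0^{-a}+\sqrt t)$. Apply Corollary~\ref{cor:free} to $\bar\nu$, and let first $t$ and then $k_0$ tend to infinity.

(c) Propriety implies that $g_S$ is nondecreasing. Interpolate it linearly between the finitely many forecast values, and extend it as a constant on either side. Up to an additive constant, the result is $g_\nu$ for a measure $\nu$ with bounded density. This $g_\nu$ is an interpolant and $\hat V_t(\nu)=\hat V_t(S)$, so Corollary~\ref{cor:free} applies. \qed

\end{document}
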